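# Quasimonotone Variational Inequalities: Necessary and Sufficient Conditions for the Stability of Star-Solutions

Claude

*Autonomous unpublished manuscript*

We study Stampacchia variational inequalities in a Banach space when the operator is perturbed and the convex constraint set moves in the sense of Mosco. The operators are quasimonotone and locally upper sign-continuous on a convex set which contains the constraint set and whose interior meets it. The constraint set itself may have empty interior.

We prove that a pointwise sign condition on the operator perturbation makes the star-solution map closed, and that a second sign condition makes it weakly sequentially closed. For such operators on an open convex set, these conditions are also necessary if closedness is to hold for all Mosco continuous constraint maps in that set. An application to quasiconvex programming is included.

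Keywords: Quasimonotone variational inequality, stability, Mosco convergence, sign-continuity, Baire category, quasiconvex programming

2020 Mathematics Subject Classification: Primary 49J40; Secondary 49K40, 47H05

## 1. Introduction

Throughout, $X$ is a real Banach space and $\Lambda$, $U$ are metrizable parameter spaces. Two maps $T:X\times\Lambda\to2^{X^*}$ and $K:U\to2^X$ define the problem

$$(P_{\lambda,\mu})\qquad\text{Find } x\in K(\mu)\text{ and } x^*\in T(x,\lambda)\setminus\{0\}\text{ with }\langle x^*,y-x\rangle\ge0,\ \forall y\in K(\mu).$$

Such points $x$ are called *star-solutions*, and they form the set $S^*(\lambda,\mu)$. We ask when limits of star-solutions of perturbed problems solve the limit problem.

For monotone operators the stability question goes back to Mosco [11]. In the quasimonotone case, Ait Mansour and Aussel [1, Theorem 4.2] proved that $S^*$ has a closed graph under three assumptions. The sets $K(\mu)$ are convex, have nonempty interior and vary Mosco continuously. Every $T(\cdot,\lambda)$ is quasimonotone and locally upper sign-continuous on every $K(\mu)$. Finally,

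$$\sup_{y^*\in T(y,\lambda)\setminus\{0\}}\langle y^*,z-y\rangle\le\liminf_n\sup_{y_n^*\in T(y_n,\lambda_n)\setminus\{0\}}\langle y_n^*,z_n-y_n\rangle\tag{H}$$

whenever $(\lambda_n,\mu_n,y_n,z_n)\to(\lambda,\mu,y,z)$, with $z_n,z$ in the corresponding constraint sets and $y_n,y$ in their interiors. Hypothesis (H) is a lower semicontinuity in $y$ and $\lambda$ jointly, so it restricts $T$ even when $T$ is not perturbed.

This analysis was carried over to quasivariational inequalities by Aussel and Cotrina [4], and to inequalities of Ky Fan type by Giuli [8]. For perturbations of the constraint alone, Aussel and Cotrina [5] obtained stability under sign-continuity assumptions. Aussel, Cao Van and Salas [3] later introduced net-lower-sign continuity, a joint condition on the pair $(T,K)$. These works give sufficient conditions. To our knowledge, the operator perturbations that preserve star-solutions have not been characterized.

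We characterize them by two sign conditions, (P) and (G). Condition (P) involves one fixed point and one fixed direction at a time. Our results improve [1, Theorem 4.2] in four ways.

- Hypothesis (H) is replaced by the weaker condition (P). This condition holds as soon as each map $\lambda\mapsto T(y,\lambda)\setminus\{0\}$ is weak\* upper or lower semicontinuous.
- The set $K(\mu)$ may have empty interior, provided the assumptions on $T$ hold on a convex set $D(\mu)\supset K(\mu)$ whose interior meets $K(\mu)$. The choice $D=K$ is the setting of [1].
- Under (P) and (G), *weak* limits of sequences of star-solutions are star-solutions.
- The conditions are exact. Suppose the operators are quasimonotone and locally upper sign-continuous on an open convex set $\Omega$. Then (P) is equivalent to closedness of $S^*$ for all Mosco continuous convex constraints in $\Omega$, and (P) together with (G) is equivalent to weak sequential closedness for all of them. Both equivalences persist if only constraints with nonempty interior are allowed.

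The necessity statements concern all constraint maps simultaneously. For one particular pair $(T,K)$, the map $S^*$ may be closed without (P), and we do not claim that criteria adapted to a given pair, as in [3], are special cases of ours.

The key step is that, for these operators, pointwise information on signs becomes locally uniform. We prove this by a category argument. It is inspired by the local boundedness and automatic continuity of monotone operators (Kato [10], Rockafellar [12]). Continuity results of this type for a single pseudomonotone operator are due to Hadjisavvas [9].

Section 2 contains notation and a category lemma. Section 3 studies the two sign conditions. The main theorems are proved in Section 4 and applied to quasiconvex programming in Section 5.

## 2. Preliminaries

We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A sequence of sets $C_n$ *Mosco converges* to $C$ if every point of $C$ is a norm limit of points $x_n\in C_n$, and every weak limit of points $x_k\in C_{n_k}$, $n_k\to\infty$, lies in $C$. The set $C$ is then closed.

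Let $D\subset X$ be convex. An operator $T:X\to2^{X^*}$ is *quasimonotone* on $D$ if, for $x,y\in D$, $x^*\in T(x)$ and $y^*\in T(y)$,

$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge0 .$$

An operator $\Phi$ is *upper sign-continuous* on $D$ if, for $x,y\in D$ and $x_t=x+t(y-x)$,

$$\Big(\forall t\in\,]0,1[,\ \inf_{x_t^*\in\Phi(x_t)}\langle x_t^*,y-x\rangle\ge0\Big)\ \Longrightarrow\ \sup_{x^*\in\Phi(x)}\langle x^*,y-x\rangle\ge0 .$$

Following [1], $T$ is *locally upper sign-continuous* on $D$ if each $x\in D$ has a convex neighbourhood $V_x$ and an upper sign-continuous operator $\Phi_x$ on $V_x\cap D$ whose values $\Phi_x(y)$ are nonempty, convex, $w^*$-compact subsets of $T(y)\setminus\{0\}$.

For short, we call $T$ *regular* on $D$ if it is quasimonotone and locally upper sign-continuous on $D$. A regular operator has nonempty values on $D$ and is regular on every convex subset of $D$. The set of star-solutions for an operator $T$ and a set $C$ is denoted by $S^*(T,C)$.

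None of these notions changes when $0$ is deleted from the values of $T$. **We therefore assume from now on that no value of any operator contains $0$.** The *cone of ascent directions* of $T$ at $y$ is

$$A_T(y)=\{v\in X:\ \langle y^*,v\rangle>0,\ \forall y^*\in T(y)\}.$$

We use the following existence theorem of Aussel and Hadjisavvas [6]:

$$\text{if } C\neq\emptyset\text{ is convex and weakly compact and } T\text{ is regular on } C,\text{ then } S^*(T,C)\ne\emptyset.\tag{1}$$

**Lemma 2.1.** *a) If an increasing sequence $(F_m)_m$ of closed convex subsets of $X$ covers a neighbourhood of $v$, then $v\in\operatorname{int}(F_m)$ for some $m$.*

*b) Let $u_k\to x$, $u_k^*\in X^*\setminus\{0\}$ and $v\in X$. Assume that for each $w$ in a neighbourhood of $v$ there is $t>0$ such that $\langle u_k^*,u_k-x+tw\rangle\ge0$ for all large $k$. Then*

$$\liminf_k\ \langle u_k^*,v\rangle/\|u_k^*\|>0 .$$

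**Proof.** a) Suppose $B(v,\rho)$ is covered. By Baire's theorem, some $F_m$ contains a ball $B(w,\delta)$ with $w\in B(v,\rho)$. After increasing $m$ we also have $2v-w\in F_m$. Convexity then gives $B(v,\delta/2)\subset F_m$.

b) We may assume $\|u_k^*\|=1$. The closed convex sets

$$F_m=\{w:\ \langle u_k^*,w\rangle\ge-m\|u_k-x\|,\ \forall k\ge m\}$$

increase with $m$ and cover a neighbourhood of $v$. By a), some $F_m$ contains a ball $B(v,\delta)$. Hence $\langle u_k^*,v\rangle\ge\delta-m\|u_k-x\|$ for $k\ge m$. □

## 3. Sign convergence of operators

We first show that upper sign-continuity, which only concerns segments, controls a quasimonotone operator on a whole relative neighbourhood. The point $x$ below may lie on the boundary of $D$.

**Lemma 3.1.** *Let $T$ be regular on a convex set $D$. Let $x\in D$ and $v\in X$ satisfy $x-v\in\operatorname{int}(D)$ and $\langle x^*,v\rangle>0$ for all $x^*\in\Phi_x(x)$. Then there exist $c,r>0$ such that*

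$$\langle u^*,v\rangle\ge c\|u^*\|,\qquad\forall u\in D\cap B(x,r),\ \forall u^*\in T(u).\tag{2}$$

**Proof.** Otherwise there are $u_k\in D$ and $u_k^*\in T(u_k)$ with $u_k\to x$ and $\langle u_k^*,v\rangle<\|u_k^*\|/k$.

The set $\Phi_x(x)$ is $w^*$-compact, hence bounded. So every $w$ close to $v$ satisfies $x-w\in D$ and $\min_{x^*\in\Phi_x(x)}\langle x^*,w\rangle>0$. Fix such a $w$, and take $s\in\,]0,1]$ with $x-sw\in V_x$. Upper sign-continuity for the pair $(x,x-sw)$ provides $t\in\,]0,s[$ and $p^*\in T(p)$, where $p=x-tw$, such that $\langle p^*,w\rangle>0$.

For large $k$ we then have $\langle p^*,u_k-p\rangle>0$. Quasimonotonicity gives $\langle u_k^*,u_k-x+tw\rangle\ge0$. Lemma 2.1 b) now contradicts the choice of $u_k^*$. □

By rescaling $v$, we see that (2) holds for some $c,r>0$ whenever $x\in\operatorname{int}(D)$ and $v\in A_T(x)$. Note also that (2) implies $B(v,c)\subset A_T(u)$.

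The next lemma is of Minty type, and its minimax step is the one used in [1, 6]. Lemma 3.1 lets us obtain a strict inequality for *every* element of $T(y)$, even if $C$ has empty interior.

**Lemma 3.2.** *Let $C\subset D$ be convex sets with $C\cap\operatorname{int}(D)\ne\emptyset$, and let $T$ be regular on $D$. If $x\in C\setminus S^*(T,C)$, there is $y\in C\cap\operatorname{int}(D)$ with $x-y\in A_T(y)$.*

**Proof.** By Sion's minimax theorem, and since $x\notin S^*(T,C)$,

$$\sup_{z\in C}\ \min_{x^*\in\Phi_x(x)}\langle x^*,x-z\rangle=\min_{x^*\in\Phi_x(x)}\ \sup_{z\in C}\langle x^*,x-z\rangle>0 .$$

Choose $z\in C$ for which the inner minimum on the left is positive. Moving $z$ slightly towards a point of $C\cap\operatorname{int}(D)$, we may assume $z\in C\cap\operatorname{int}(D)$. Lemma 3.1 applies to $v=x-z$, and $y=x-tv$ has the required properties for small $t>0$. □

We now introduce the pointwise condition (P) and the graphical condition (G).

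**Definition 3.3.** For operators $T_n$, $T$ and an open set $\Omega$, consider the following properties.

- **(P)** For all $y\in\Omega$ and $v\in A_T(y)$, there are $y_n^*\in T_n(y)$ with $\langle y_n^*,v\rangle>0$ for all large $n$.
- **(G)** For all $y\in\Omega$, $v\in A_T(y)$ and $v_n\rightharpoonup v$, there are $y_n\to y$ and $y_n^*\in T_n(y_n)$ with $\langle y_n^*,v_n\rangle>0$ for all large $n$.

A parametric operator $T:X\times\Lambda\to2^{X^*}$ is said to satisfy such a property on $\Omega$ if the operators $T(\cdot,\lambda_n)$, $T(\cdot,\lambda)$ do so whenever $\lambda_n\to\lambda$.

Both properties pass to subsequences. In (P), the index from which the inequality holds may depend arbitrarily on $y$ and $v$. Nevertheless, (P) implies a locally uniform estimate.

**Proposition 3.4.** *Let $T_n$, $T$ be regular on an open convex set $\Omega$ and satisfy (P) there. For any $x\in\Omega$ and $v\in A_T(x)$, there exist $c,r>0$ and $N$ such that $B(x,r)\subset\Omega$ and*

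$$\langle u^*,v\rangle\ge c\|u^*\|,\qquad\forall n\ge N,\ \forall u\in B(x,r),\ \forall u^*\in T_n(u)\cup T(u).\tag{3}$$

**Proof.** Lemma 3.1 gives the estimate for $T$. It also gives $\rho>0$ such that $B(x,\rho)\subset\Omega$ and $B(v,\rho)\subset A_T(q)$ for all $q\in B(x,\rho)$.

a) We first let the direction vary. Fix $p\in B(x,\rho)$ and consider the increasing closed convex sets

$$F_m=\{w:\ \langle p^*,w\rangle\ge0,\ \forall n\ge m,\ \forall p^*\in T_n(p)\}.$$

Given $w\in B(v,\rho)$, choose $s>0$ with $q=p-sw\in B(x,\rho)$. By (P), for large $n$ there is $q_n^*\in T_n(q)$ with $\langle q_n^*,p-q\rangle>0$. Quasimonotonicity of $T_n$ shows that $w$ belongs to some $F_m$.

Thus the sets $F_m$ cover $B(v,\rho)$. By Lemma 2.1 a), each $w\in B(v,\rho)$ is interior to one of them. A nonzero functional which is nonnegative on an open set is positive there. Hence each $w\in B(v,\rho)$ has a neighbourhood contained in $A_{T_n}(p)$ for all large $n$.

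b) We now let the point vary. If the estimate for $T_n$ fails for all $c,r,N$, there are $n_k\to\infty$, $u_k\to x$ in $\Omega$ and $u_k^*\in T_{n_k}(u_k)$ with $\langle u_k^*,v\rangle<\|u_k^*\|/k$.

Given $w\in B(v,\rho)$, choose $t>0$ with $p=x-tw\in B(x,\rho)$. Since $(u_k-p)/t\to w$, part a) gives $u_k-p\in A_{T_{n_k}}(p)$ for large $k$. As $T_{n_k}(p)\neq\emptyset$, quasimonotonicity yields $\langle u_k^*,u_k-x+tw\rangle\ge0$ for large $k$. This contradicts Lemma 2.1 b). □

Estimate (3) need not survive when $v$ is replaced by a weakly convergent sequence $(v_n)_n$. Under (G), it is recovered after a short step in the direction $v_n$.

**Proposition 3.5.** *Under the assumptions of Proposition 3.4, let $y\in\Omega$ and $v\in A_T(y)$. Suppose either that $v_n\to v$, or that $v_n\rightharpoonup v$ and (G) holds on $\Omega$. Then there are $t\in\,]0,1[$ and $\gamma>0$ with the following property: if $\|u_n-y-tv_n\|\to0$, then for large $n$*

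$$\langle u^*,v_n\rangle\ge\gamma\|u^*\|,\qquad\forall u^*\in T_n(u_n).$$

**Proof.** Take $c,r,N$ such that (3) holds on $B(y,r)$. Choose $t\in\,]0,1[$ with $t\sup_n\|v_n\|<r/2$, and put $\gamma=c/4$. Then $u_n\in B(y,r)$ for large $n$. If $v_n\to v$, the conclusion follows directly from (3).

In the second case, put $p=y+\frac t3v\in B(y,r)$. We have $v_n-\frac23v\rightharpoonup\frac13v$, and $\frac13v\in A_T(p)$ by (3). Condition (G) provides $p_n\to p$ and $p_n^*\in T_n(p_n)$ with $\langle p_n^*,v_n-\frac23v\rangle>0$ for large $n$. Write

$$u_n-p_n=t\big(v_n-\tfrac13v+h_n\big),\qquad h_n\to0 .$$

Applying (3) at $p_n$, we get for large $n$

$$\langle p_n^*,u_n-p_n\rangle\ge t\big(c/3-\|h_n\|\big)\|p_n^*\|>0 .$$

By quasimonotonicity, $\langle u^*,u_n-p_n\rangle\ge0$ for all $u^*\in T_n(u_n)$. Applying (3) at $u_n$, we conclude that for large $n$

$$\langle u^*,v_n\rangle\ge\tfrac13\langle u^*,v\rangle-\|h_n\|\|u^*\|\ge\gamma\|u^*\|.\qquad\square$$

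## 4. Semicontinuity of the solution map

The map $S^*$ is *closed* if $(\lambda_n,\mu_n)\to(\lambda,\mu)$, $x_n\in S^*(\lambda_n,\mu_n)$ and $x_n\to x$ imply $x\in S^*(\lambda,\mu)$. It is *weakly sequentially closed* if the same holds with $x_n\rightharpoonup x$. We prove sufficiency of our conditions in Subsection 4.1 and necessity in Subsection 4.2.

### 4.1. Closedness and upper semicontinuity

**Theorem 4.1.** *Suppose that, for some map $D:U\to2^X$,*

i) *for all $\mu$, the sets $K(\mu)\subset D(\mu)$ are convex and $K(\mu)\cap\operatorname{int}(D(\mu))\ne\emptyset$;*

ii) *for all $\lambda$ and $\mu$, $T(\cdot,\lambda)$ is quasimonotone and locally upper sign-continuous on $D(\mu)$;*

iii) *for all $\mu$, $T$ satisfies (P) on $\operatorname{int}(D(\mu))$;*

iv) *$K(\mu_n)$ Mosco converges to $K(\mu)$ whenever $\mu_n\to\mu$.*

*Then $S^*$ is closed. If $T$ also satisfies (G) on each $\operatorname{int}(D(\mu))$, then $S^*$ is weakly sequentially closed.*

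**Remark 4.2.** a) With $D=K$ we recover [1, Theorem 4.2], because (H) implies iii). Indeed, let $y\in\operatorname{int}(K(\mu))$ and let $v$ be an ascent direction of $T(\cdot,\lambda)$ at $y$. Apply (H) with $\mu_n=\mu$, $y_n=y$ and $z_n=z=y+tv$, for small $t>0$. Its left-hand side is positive, and (P) follows.

b) No continuity of $D$ is assumed. With $D\equiv X$, the theorem covers affine constraints, finite-dimensional approximations and order intervals in $L^p$.

**Proof of Theorem 4.1.** Let $(\lambda_n,\mu_n)\to(\lambda,\mu)$, and write $T_n=T(\cdot,\lambda_n)$ and $T_0=T(\cdot,\lambda)$. Let $x_n\in S^*(\lambda_n,\mu_n)$, with associated functional $x_n^*\in T_n(x_n)$. Assume either that $x_n\to x$, or that $x_n\rightharpoonup x$ and (G) holds. By iv), $x\in K(\mu)$.

Suppose $x\notin S^*(\lambda,\mu)$, and put $\Omega=\operatorname{int}(D(\mu))$. Lemma 3.2 gives $y\in K(\mu)\cap\Omega$ with $v=x-y\in A_{T_0}(y)$. Choose $y_n\in K(\mu_n)$ with $y_n\to y$, and put $v_n=x_n-y_n$. By ii), $T_0$ and all the $T_n$ are regular on $\Omega$. So Proposition 3.5 applies and provides $t$ and $\gamma$. The point $z_n=y_n+tv_n$ lies in $K(\mu_n)$, hence $\langle x_n^*,z_n-x_n\rangle\ge0$.

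As in [1], we make this inequality strict by a small displacement. The function $\langle x_n^*,\cdot-x_n\rangle$ is nonnegative at a point of $K(\mu_n)\cap\operatorname{int}(D(\mu_n))$. Since $x_n^*\ne0$, it is positive at some $b_n\in D(\mu_n)$. For a small enough $\varepsilon_n\in\,]0,1[$, the point $u_n=z_n+\varepsilon_n(b_n-z_n)$ satisfies

$$u_n\in D(\mu_n),\qquad\|u_n-z_n\|\le1/n,\qquad\langle x_n^*,u_n-x_n\rangle>0 .$$

Pick $u_n^*\in T_n(u_n)$. Quasimonotonicity on $D(\mu_n)$ gives $\langle u_n^*,x_n-u_n\rangle\le0$.

On the other hand, $\|u_n-y-tv_n\|\to0$ and $x_n-u_n=(1-t)v_n+(z_n-u_n)$. Proposition 3.5 therefore gives, for large $n$,

$$\langle u_n^*,x_n-u_n\rangle\ge\big((1-t)\gamma-1/n\big)\|u_n^*\|>0 .$$

This contradiction proves both assertions. □

In particular, continuity in $\lambda$ at each fixed point is enough. Recall that $0$ has been deleted from the values of $T$.

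**Corollary 4.3.** *Assume i), ii) and iv) of Theorem 4.1, and let $y$ range over $\bigcup_\mu\operatorname{int}(D(\mu))$.*

a) *If each map $T(y,\cdot)$ is weak\* lower or weak\* upper semicontinuous, then $S^*$ is closed.*

b) *If each map $T(y,\cdot)$ is lower semicontinuous for the norm topology, then $S^*$ is weakly sequentially closed. This applies whenever $T$ does not depend on $\lambda$.*

**Proof.** Let $\lambda_n\to\lambda$, and let $v$ be an ascent direction of $T(\cdot,\lambda)$ at $y$. The $w^*$-open set $\{y^*:\langle y^*,v\rangle>0\}$ contains $T(y,\lambda)$. Since the values are nonempty, any of the stated semicontinuities shows that this set meets $T(y,\lambda_n)$ for large $n$. This is (P).

In case b), choose $y^*\in T(y,\lambda)$ and $y_n^*\in T(y,\lambda_n)$ with $y_n^*\to y^*$. If $v_n\rightharpoonup v$, then $\langle y_n^*,v_n\rangle\to\langle y^*,v\rangle>0$, which gives (G). □

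The next corollary is an infinite-dimensional counterpart of [1, Corollary 4.4]. In a reflexive space its compactness assumption just means that $K$ is bounded near $\mu_0$.

**Corollary 4.4.** *Assume i)–iv) of Theorem 4.1, and (G) on each $\operatorname{int}(D(\mu))$. Suppose that $K(\mathcal U_0)$ is relatively weakly compact for some neighbourhood $\mathcal U_0$ of $\mu_0$. Then $S^*$ has nonempty values on $\Lambda\times\mathcal U_0$ and is upper semicontinuous at every $(\lambda_0,\mu_0)$ for the weak topology of $X$. If $S^*(\lambda_0,\mu_0)$ is a singleton, $S^*$ is also lower semicontinuous there for that topology.*

**Proof.** For $\mu\in\mathcal U_0$, the closed convex set $K(\mu)$ is weakly compact, so (1) applies. If upper semicontinuity failed, there would be $(\lambda_n,\mu_n)\to(\lambda_0,\mu_0)$ and points $x_n\in S^*(\lambda_n,\mu_n)$ outside a weakly open set containing $S^*(\lambda_0,\mu_0)$. By the Eberlein–Šmulian theorem, a subsequence converges weakly to a point outside that set. This contradicts Theorem 4.1. The last assertion follows from the first two. □

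**Example 4.5.** Here $(e_n)_n$ is the canonical basis of $\mathbb R^2$ or $\ell^2$. A convergent sequence of data is viewed as a map on the parameter space $\{0\}\cup\{1/n\}$.

a) *Hypothesis (H) can fail for an unperturbed regular operator.* On $\mathbb R^2$, let $T(x)=\{e_2\}$ if $x_2>0$, $T(x)=\{e_1\}$ if $x_2<0$, and $T(x)=[e_1,e_2]$ if $x_2=0$. This operator is upper semicontinuous with convex compact values, hence locally upper sign-continuous.

To check quasimonotonicity, let $\langle x^*,y-x\rangle>0$. Then either $y_2>\max\{x_2,0\}$, or $x_2,y_2\le0$ and $y_1>x_1$. In both cases $\langle y^*,y-x\rangle\ge0$ for all $y^*\in T(y)$. So Corollary 4.3 applies with $D\equiv\mathbb R^2$. But if $0\in\operatorname{int}(K(\mu))$, then (H) fails for $y=0$, $y_n=e_2/n$ and $z_n=z=se_1$, with $s>0$ small.

b) *The condition $K(\mu)\cap\operatorname{int}(D(\mu))\neq\emptyset$ cannot be dropped.* Take $D=\mathbb R\times[0,\infty[$ and $K=[-1,1]\times\{0\}$. Let $T(x)=\{e_1,-e_2\}$ if $x_2=0\ne x_1$, and $T(x)=\{e_1\}$ otherwise. Then $T$ is regular on $D$, with $\Phi_x\equiv\{e_1\}$. However, $S^*(T,K)=K\setminus\{0\}$ is not closed.

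c) *Neither (P) nor (H) gives weak closedness.* In $\ell^2$, let $T_n\equiv\{e_1+e_n\}$ for $n\ge2$, $T\equiv\{e_1\}$ and $K\equiv\overline B(0,1)$. Both conditions hold. The solutions $-(e_1+e_n)/\sqrt2$ converge weakly to $-e_1/\sqrt2$, which is not a solution.

d) *Condition (G) does not give closedness, even with (P) at a dense set of points.* In $\ell^2$, consider the continuous monotone operators $T_n(z)=\{e_1+n^2\langle e_n,z\rangle e_n\}$, $n\ge2$, and $T\equiv\{e_1\}$. Condition (G) holds with $y_n=y-\langle e_n,y\rangle e_n$, and (P) holds at every finitely supported $y$. The sets

$$K_n=\{z\in\overline B(0,1):\ \langle e_1+ne_n,z\rangle\ge1\}$$

Mosco converge to $\overline B(0,1)$, since a point of the open ball enters $K_n$ after a change of its $n$-th coordinate that tends to $0$. Yet $e_n/n\in S^*(T_n,K_n)$ converges to $0\notin S^*(T,\overline B(0,1))$.

### 4.2. Necessity of the sign conditions

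Let $\Omega$ be a nonempty open convex set. Call a constraint map $K$, defined on any metrizable space, *admissible* if its values are nonempty convex subsets of $\Omega$ and it satisfies iv) of Theorem 4.1. A Mosco convergent sequence of nonempty closed convex subsets of $\Omega$, with nonempty limit contained in $\Omega$, defines an admissible map on $\{0\}\cup\{1/n\}$.

In reflexive spaces we shall also use graph convergence up to positive factors, with the same convention as in Definition 3.3.

- **(N)** For all $y\in\Omega$ and $y^*\in T(y)$, there are $y_n\to y$, $y_n^*\in T_n(y_n)$ and $\alpha_n>0$ with $\|\alpha_ny_n^*-y^*\|\to0$.

**Theorem 4.6.** *Let every $T(\cdot,\lambda)$ be quasimonotone and locally upper sign-continuous on $\Omega$. The following assertions are equivalent:*

a1) *$T$ satisfies (P) on $\Omega$;*

a2) *$S^*$ is closed for every admissible $K$;*

a3) *$S^*$ is closed for every admissible $K$ whose values have nonempty interior;*

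a4) *$S^*$ is closed for every constant map $K\equiv C$, where $C\subset\Omega$ is a closed segment.*

*The following assertions are also equivalent to one another:*

b1) *$T$ satisfies (P) and (G) on $\Omega$;*

b2) *$S^*$ is weakly sequentially closed for every admissible $K$;*

b3) *$S^*$ is weakly sequentially closed for every admissible $K$ whose values have nonempty interior;*

b4) *$S^*$ is weakly sequentially closed for every constant map $K\equiv C$, where $C\subset\Omega$ is nonempty, convex and weakly compact.*

*If $X$ is reflexive, b1)–b4) are moreover equivalent to:*

b5) *$T$ satisfies (P) and (N) on $\Omega$.*

Thus, in either topology, stability with respect to $\lambda$ on each fixed constraint set already implies stability under simultaneous perturbations.

**Proof.** Theorem 4.1 with $D\equiv\Omega$ gives a1) ⇒ a2) and b1) ⇒ b2). Clearly a2) implies a3) and a4), and b2) implies b3) and b4). For the remaining implications, fix $\lambda_n\to\lambda$ and write $T_n=T(\cdot,\lambda_n)$, $T_0=T(\cdot,\lambda)$.

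*Each of a3), a4) implies a1).* Suppose (P) fails at $y\in\Omega$ and $v\in A_{T_0}(y)$. Along a subsequence, there are unit vectors $\xi_n$, each a positive multiple of an element of $T_n(y)$, such that $\langle\xi_n,v\rangle\le0$.

For small $s>0$, the segment $C=[y-sv,y]$ lies in $\Omega$. We have $y\in S^*(T_n,C)$ and $y\notin S^*(T_0,C)$, so a4) fails. To show that a3) fails, we distinguish two cases.

Suppose first that $\xi_n\to0$ in the weak\* topology. Take $C=\overline B(y,r)\subset\Omega$ and

$$C_n=\{z\in C:\ \langle\xi_n,z-y\rangle\ge0\}.$$

These closed convex sets have nonempty interior. Choose $d_n$ with $\langle\xi_n,d_n\rangle=1$ and $\|d_n\|\le2$. For $z\in\operatorname{int}(C)$, the points $z-\langle\xi_n,z-y\rangle d_n$ converge to $z$ and eventually lie in $C_n$. Hence $C_n$ Mosco converges to $C$. Now $y\in S^*(T_n,C_n)$, whereas the interior point $y$ of $C$ is not in $S^*(T_0,C)$.

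Otherwise, there is $d\in X$ with $\langle\xi_n,d\rangle\ge1$ along a further subsequence. By Lemma 3.1, $w=v-\varepsilon d\in A_{T_0}(y)$ for some $\varepsilon>0$. Moreover $\langle\xi_n,w\rangle\le-\varepsilon$. For small $s>0$, the set

$$C=\{y-\sigma w':\ 0\le\sigma\le s,\ w'\in\overline B(w,\varepsilon)\}$$

is a closed convex subset of $\Omega$ with nonempty interior. Again $y\in S^*(T_n,C)$ and $y\notin S^*(T_0,C)$.

*Each of b3), b4) implies b1).* By the previous step, (P) holds. Suppose (G) fails for $y$, $v$ and $v_n\rightharpoonup v$. By a diagonal argument, there are $r>0$ and a subsequence along which $\langle u^*,v_n\rangle\le0$ for all $u\in B(y,r)$ and $u^*\in T_n(u)$. Shrinking $r$ and discarding finitely many terms, we may assume that (3) holds on $B(y,r)\subset\Omega$ for all $n$. The vectors $w_n=v_n-v/2$ then satisfy $w_n\rightharpoonup v/2$ and

$$\langle u^*,w_n\rangle\le-\tfrac c2\|u^*\|,\qquad\forall u\in B(y,r),\ \forall u^*\in T_n(u).\tag{4}$$

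Choose $M\ge\max\{\|v\|,\sup_n\|w_n\|\}$ and $t>0$ with $tM<r$. Note that $c\le\|v\|\le M$.

To contradict b3), put $x_n=y+tw_n$, $x=y+tv/2$, and

$$C=\operatorname{conv}\big(\{x\}\cup\overline B(y,tc/2)\big),\qquad C_n=\operatorname{conv}(\{x_n\}\cup C).$$

These are closed convex subsets of $B(y,r)$ with nonempty interior. Since $x_n\rightharpoonup x\in C$, the sequence $C_n$ Mosco converges to $C$. For $x_n^*\in T_n(x_n)$, (4) and (3) give

$$\langle x_n^*,y-x_n\rangle\ge\tfrac{tc}2\|x_n^*\|,\qquad\langle x_n^*,x-y\rangle>0 .$$

So $\langle x_n^*,\cdot-x_n\rangle$ is nonnegative on $\overline B(y,tc/2)\cup\{x,x_n\}$, and $x_n\in S^*(T_n,C_n)$. But (3) gives $x-y\in A_{T_0}(x)$, so $x\notin S^*(T_0,C)$. Thus b3) fails.

To contradict b4), put $s_0=tc/(2M)$ and $p=y+s_0v/4\in B(y,r)$, and fix $p^*\in T_0(p)$. By (3), $\langle p^*,v\rangle>0$. Discarding finitely many terms, we may assume $\langle p^*,w_n\rangle\ge\frac13\langle p^*,v\rangle$ for all $n$. By Krein's theorem, the closed convex hull $W$ of the $w_n$ is weakly compact. Hence

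$$C=\{y+sw:\ 0\le s\le t,\ w\in W\}$$

is a weakly compact convex subset of $B(y,r)$. By (1), there are points $x_n=y+s_nw_n'\in S^*(T_n,C)$, with $s_n\in[0,t]$, $w_n'\in W$ and associated functionals $x_n^*$. Testing with $y+tw_n$ and using (4), we find

$$0\le\langle x_n^*,tw_n-s_nw_n'\rangle\le(s_nM-tc/2)\|x_n^*\|,$$

so $s_n\ge s_0$. Along a subsequence, $x_n\rightharpoonup x=y+sw$ with $s\ge s_0$ and $w\in W$. Then

$$\langle p^*,x-p\rangle\ge(s/3-s_0/4)\langle p^*,v\rangle>0 .$$

For every $x^*\in T_0(x)$, quasimonotonicity gives $\langle x^*,x-p\rangle\ge0$. By (3), it follows that $\langle x^*,x-y\rangle\ge\frac{s_0}4\langle x^*,v\rangle>0$. Since $y\in C$, we get $x\notin S^*(T_0,C)$, and b4) fails.

*The reflexive case.* Condition (N) implies (G), because $\langle\alpha_ny_n^*,v_n\rangle\to\langle y^*,v\rangle$ when $v_n\rightharpoonup v$. It remains to deduce (N) from b4). Here star-solutions on balls play the role that resolvents play in the graph convergence of maximal monotone operators [2].

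Condition (N) is unchanged by an equivalent renorming. By the Troyanski–Asplund renorming theorem, we may assume that $X$ and $X^*$ are locally uniformly convex. The duality map $J$ is then a homeomorphism of $X$ onto $X^*$, and a sequence on a sphere which converges weakly to a point of that sphere converges in norm (see [13, Chapter 32]).

Let $y\in\Omega$ and $y^*\in T_0(y)$. Put $a=y+\rho J^{-1}(y^*/\|y^*\|)$ and $C=\overline B(a,\rho)$, with $\rho>0$ so small that $C\subset\Omega$. A nonzero functional $x^*$ attains its minimum over $C$ at exactly one point $x$, characterized by

$$\|a-x\|=\rho,\qquad x^*/\|x^*\|=J\big((a-x)/\rho\big).\tag{5}$$

In particular $y\in S^*(T_0,C)$. There is no other star-solution, since two distinct ones $x,x'$ would give $\langle x^*,x'-x\rangle>0$ and $\langle x'^*,x-x'\rangle>0$, contrary to quasimonotonicity.

By (1), choose $y_n\in S^*(T_n,C)$, with associated functionals $y_n^*$. Weak compactness and b4) imply $y_n\rightharpoonup y$. Since $\|a-y_n\|=\rho=\|a-y\|$, we have $y_n\to y$. Finally, (5) and the continuity of $J$ give $y_n^*/\|y_n^*\|\to y^*/\|y^*\|$. □

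## 5. Application to quasiconvex programming

For $f:X\times\Lambda\to\mathbb R$, consider the solution map

$$Opt(\lambda,\mu)=\operatorname{argmin}_{K(\mu)}f(\cdot,\lambda).$$

A quasiconvex function $g$ is *semistrictly quasiconvex* if $g(x)<g(y)$ implies $g(z)<g(y)$ for all $z\in[x,y[$.

In [1, Theorem 5.1], closedness of $Opt$ is derived for a fixed objective and constraints with nonempty interior, assuming (H) for the normal operator. Condition (P) needs no such assumption: it follows from pointwise continuity of the objective in the parameter.

**Theorem 5.1.** *Let each $f(\cdot,\lambda)$ be continuous and semistrictly quasiconvex, and let each $f(x,\cdot)$ be continuous. Assume that $K$ and $D$ satisfy i) and iv) of Theorem 4.1, and that $D(\mu)\cap\operatorname{argmin}_Xf(\cdot,\lambda)=\emptyset$ for all $\lambda,\mu$. Then $Opt$ is closed.*

**Proof.** Fix $\lambda$ and write $g=f(\cdot,\lambda)$. If $x$ is not a global minimizer, the set $L(x)=\{u:g(u)<g(x)\}$ is nonempty, open and convex. By semistrict quasiconvexity, its closure is $\{u:g(u)\le g(x)\}$. At such points define the normal operator

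$$T(x)=T(x,\lambda)=\{x^*\ne0:\ \langle x^*,u-x\rangle\le0,\ \forall u\in L(x)\}.$$

It has two properties.

(α) If $g(u)<g(x)$, then $x-u\in A_T(x)$, because $L(x)$ is open.

(β) If $x$ minimizes $g$ over a convex set $C$, then $x\in S^*(T,C)$. To see this, separate $C$ from $L(x)$ and use $x\in C\cap\operatorname{cl}(L(x))$. Taking $C=\{x\}$ shows that $T(x)\neq\emptyset$.

Together they give $Opt=S^*$. It remains to check ii) and iii) of Theorem 4.1.

If $x^*\in T(x)$ and $\langle x^*,y-x\rangle>0$, then $y\notin\operatorname{cl}(L(x))$, so $g(y)>g(x)$. Quasimonotonicity now follows from (α).

For local upper sign-continuity we use bases of the normal cones, as in [7]. Fix $x\in D(\mu)$ and $a\in L(x)$. Choose $\rho>0$ such that $g(a')<g(u)$ for all $a'\in B(a,2\rho)$ and $u\in V_x=B(x,\rho)$. For $u\in V_x$ and $u^*\in T(u)$ we have $\langle u^*,u-a\rangle\ge2\rho\|u^*\|$, and therefore $\langle u^*,x-a\rangle\ge\rho\|u^*\|$. Hence

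$$\Phi_x(u)=\{u^*\in T(u):\ \langle u^*,x-a\rangle=1\}$$

is nonempty, convex and $w^*$-compact, and its positive multiples form $T(u)$.

Suppose $u,z\in V_x$ and $\max_{u^*\in\Phi_x(u)}\langle u^*,z-u\rangle<0$. By (β), $g(z')<g(u)$ for some $z'\in\,]u,z]$. Then $g(z')<g(u')$ for $u'\in\,]u,z'[$ close to $u$. By (α), every element of $\Phi_x(u')$ is negative on $z-u$. So $\Phi_x$ is upper sign-continuous, and ii) holds.

Finally, let $y\in D(\mu)$, $v\in A_{T(\cdot,\lambda)}(y)$ and $\lambda_n\to\lambda$. Applying (β) to $[y-v,y]$, we find $s\in\,]0,1]$ with $f(y-sv,\lambda)<f(y,\lambda)$. This inequality persists with $\lambda_n$ in place of $\lambda$ for large $n$. By (α), every element of the nonempty set $T(y,\lambda_n)$ is then positive on $v$. Thus (P) holds, and Theorem 4.1 applies. □
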